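# Crosstalk need not pin the activity: mobile clumps in extensively many random spatial maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a Hebbian network of $N$ place cells stores a number of maps proportional to $N$, crosstalk is predicted to trap the clump of activity behind free-energy barriers of order $\sqrt N$. We prove that an arbitrarily small change of the place fields removes these barriers in all maps at once. We consider binary neurons with a fixed threshold, and a positive-definite trigonometric kernel for which the single-map clump is stable. The network stores $L\le\alpha_0N$ independent random maps, where $\alpha_0$ is a small constant. For every small $\epsilon$, with high probability, the place fields can be blurred over a mean distance at most $\epsilon$ so that Hebb's rule gives barriers $O(1/N)$ in dimension one and $O(1)$ in dimension two. The clump then explores each map in a time of order $N$, while transitions between maps take an exponentially long time. The constants in these bounds depend on $\epsilon$, but $\alpha_0$ does not. The proof combines a theorem of Borsuk–Ulam type with concentration of measure. It does not provide a learning rule.

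## I. INTRODUCTION

A hippocampal place cell fires when the animal visits a particular region of space [1], and these regions are reassigned, apparently at random, in each new environment. Attractor models account for this by adding up one translation-invariant synaptic matrix per environment [2,3]. Replica calculations predict that $N$ neurons can then hold a number of maps proportional to $N$, each supporting a localized clump of activity [3–5].

To represent position, a map must also let its clump move. Synaptic disorder tends to prevent this [6], and Monasson and Rosay measured the size of the effect [7]. With one regular map, they found a diffusion coefficient of order $1/N$. With extensively many maps, their replica calculation gives a random free-energy landscape with barriers of order $\sqrt N$. In their simulations, the mechanisms that made the clump more mobile also made it jump between maps more often. Their work thus raises a basic question. Can a network with pairwise couplings hold extensively many random maps that are both stable and freely explored?

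Several partial answers are known. Homeostatic scaling can compensate for heterogeneity in a single map [8]. Battista and Monasson [9] required prescribed binary patterns along each map to be exact fixed points, and predicted a capacity that vanishes logarithmically as the resolution is refined. The work closest to ours is that of Agmon and Burak [10]. They showed numerically, for one-dimensional maps, that small synaptic adjustments can greatly flatten the energy landscape. We know of no proof that such adjustments exist at extensive load, or that they restore the mobility of a noisy network.

Here we answer the question positively, at small extensive load and in dimensions one and two. We never compute the landscape. We use the fact that translating all the place fields of a map translates its landscape. For topological reasons, this forces the existence of maps whose landscapes have no low Fourier modes. Concentration of measure then shows that such maps lie close to typical ones.

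Section II defines the model and Section III states the results. The topological argument is given in Section IV and applied to the barriers in Section V. Section VI treats the dynamics.

## II. REMINDER ON THE MODEL AND ITS CLUMP PHASE

### A. Couplings and dynamics

Space is the torus $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, with uniform probability measure $dx$ and distance $\operatorname{dist}(x,y)=\max_j|e^{\mathrm ix_j}-e^{\mathrm iy_j}|$. Neuron $i\le N$ has a place field centered at $x_i^\ell$ in map $\ell\le L$. The centers are independent and uniform. Hebb's rule gives

$$J^{\rm Hebb}_{ij}=\frac1N\sum_{\ell=1}^LK(x_i^\ell-x_j^\ell),\qquad K(x)=\sum_k\hat K_k\,e^{\mathrm ik\cdot x}.$$

The sum over $k\in\mathbb Z^d$ is finite, with $\hat K_k=\hat K_{-k}\ge0$. We take $\hat K_0=0$, so that inhibition balances the mean excitation.

For a symmetric matrix $J$ and a noise level $T=1/\beta$, configurations $\sigma\in\{0,1\}^N$ have probability

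$$P_J(\sigma)\propto\exp\Big(\frac\beta2\sum_{i,j}J_{ij}\sigma_i\sigma_j+\lambda\sum_i\sigma_i\Big).$$

The parameter $\lambda$ sets the threshold, and the diagonal of $J$ merely shifts it. In the heat-bath dynamics, each neuron is resampled at rate one from its conditional law under $P_J$.

The model of Ref. [7] differs from this one in three respects. It fixes the total activity, it uses a box-shaped kernel, and it obtains the centers by permuting a regular grid. Permuted grids are covered in Appendix C.

### B. Single-environment clump

Let $\phi(x)\in\mathbb R^r$ have the components $\sqrt{2\beta\hat K_k}\,(\cos k\cdot x,\ \sin k\cdot x)$, with one pair for each $\pm k$ such that $\hat K_k>0$. Then

$$\beta K(x-y)=\phi(x)\cdot\phi(y),\qquad \int\phi=0,\qquad \phi(x+a)=R_a\phi(x),$$

where $R_a$ is orthogonal. The overlap with map $\ell$ is $m^\ell(\sigma)=N^{-1}\sum_i\sigma_i\phi(x_i^\ell)$.

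Put $\psi(h)=\log(1+e^{h+\lambda})$. We have $0\le\psi'\le1$, $0\le\psi''\le\frac14$ and $|\psi'''|\le1$. The mean-field free energy of a single map is

$$\mathcal F(u)=\tfrac12|u|^2-\int\psi\big(u\cdot\phi(x)\big)\,dx .$$

A critical point $u^*$ has the activity profile $\rho(x)=\psi'(u^*\cdot\phi(x))$ and satisfies $u^*=\int\rho\,\phi$. We assume that there is a critical point with the following two properties.

**(A1)** The map $a\mapsto R_au^*$ is injective on $\mathbb T$. The Hessian $\nabla^2\mathcal F(u^*)$ is positive definite on the space $\mathcal N$ normal to this orbit at $u^*$.

**(A2)** $\bar K\int\rho(1-\rho)<1$, where $\bar K=\beta\max_k\hat K_k$.

The first condition says that the clump is stable against deformations. The second says that it is stable against the growth of another map. Both concern only the single-map profile. Appendix B verifies them for cosine kernels in dimensions one and two.

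### C. Blurred place fields and free energy of the clump

A *blurring* replaces each center $x_i^\ell$ by a probability measure $q_i^\ell$ on $\mathbb T$. Its *size* is the largest mean displacement in a map,

$$\max_\ell\ \frac1N\sum_i\int\operatorname{dist}(y,x_i^\ell)\,q_i^\ell(dy).$$

A blurring of small size may still move a small fraction of the fields far away. Hebb's rule applied to the blurred fields gives

$$J_{ij}=\frac1N\sum_\ell\iint K(y-y')\,q_i^\ell(dy)\,q_j^\ell(dy').\tag{1}$$

Let $n=rL$, and divide $\mathbb R^n$ into $L$ blocks. Let $\Phi=\Phi(x)$ be the $N\times n$ matrix whose block $\Phi_\ell$ has rows $\phi(x_i^\ell)/\sqrt N$. Define $\Psi$ in the same way, with rows $\int\phi\,dq_i^\ell/\sqrt N$. Then $\beta J^{\rm Hebb}=\Phi\Phi^{\mathsf T}$ and $\beta J=\Psi\Psi^{\mathsf T}$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

Draw $\sigma$ from $P_J$ and set $z=\Psi^{\mathsf T}\sigma+\xi$, where $\xi$ is an independent standard Gaussian vector. The density of $z$ is proportional to $e^{-V}$, with

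$$V(z)=\tfrac12|z|^2-\sum_i\psi\big((\Psi z)_i\big).$$

Given $z$, the neurons are independent with means $\psi'((\Psi z)_i)$. We call this product law $\nu_z$.

Fix a map $\ell$, which we often omit from the notation. Let $S_a$ act as $R_a$ on block $\ell$ and as the identity on the other blocks. Let $z^0$ equal $\sqrt Nu^*$ in block $\ell$ and zero elsewhere, and put $z^a=S_az^0$. Let $E=\{v\in\mathbb R^n:v_\ell\in\mathcal N\}$. The network retrieves map $\ell$ when $z$ lies in the tube

$$\mathcal T=\{z:\ \min_a|z-z^a|\le\delta\sqrt N\}.$$

For $\delta$ small, independently of $N$ and $L$, each $z\in\mathcal T$ is uniquely of the form $z^a+S_av$, with $v\in E$ and $|v|\le\delta\sqrt N$. We call $a$ the *position* of the clump. The volume element is $N^{d/2}\operatorname{jac}(v)\,da\,dv$. Here $\operatorname{jac}$ is a continuous function of $v_\ell/\sqrt N$ alone, and for small $\delta$ it lies between a positive constant and twice that constant.

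The free energy at position $a$ is $-TA_\ell(a)$, where

$$A_\ell(a)=\log\int_{|v|\le\delta\sqrt N}e^{-W(a,v)}\operatorname{jac}(v)\,dv,\qquad W(a,v)=V(z^a+S_av).\tag{2}$$

In units of $T$, every barrier in map $\ell$ is at most

$$\Delta_\ell=\max A_\ell-\min A_\ell .$$

The *clump state* $P_\ell$ is the law of $\sigma$ given $z\in\mathcal T$. Under this conditioning, the position has density proportional to $e^{A_\ell}$. Conditioning further on the position gives the law $P_{\ell,a}$, whose averages are written $\langle\cdot\rangle_{\ell,a}$.

## III. OVERVIEW OF RESULTS

**Theorem 1.** *Assume (A1) and (A2). For every sufficiently small $\delta>0$, there are positive constants $\alpha_0,\epsilon_0,c,C,N_0$ with the following property. Let*

$$N\ge N_0,\qquad 1\le L\le\alpha_0N,\qquad N^{-1/4}\le\epsilon\le\epsilon_0 .$$

*With probability at least $1-e^{-\epsilon^2N/300}$ over the maps, there is a blurring of size at most $\epsilon$ whose couplings (1) satisfy*

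$$\|J-J^{\rm Hebb}\|_F\le C\sqrt\epsilon\;\|J^{\rm Hebb}\|_F,\tag{3}$$

*and for which the following statements hold in every map $\ell$.*

*(a) Localization. At every position $a$,*

$$\frac1N\sum_i\big(\langle\sigma_i\rangle_{\ell,a}-\rho(x_i^\ell-a)\big)^2\le\delta^2 .$$

*Moreover, with $P_{\ell,a}$-probability at least $1-e^{-cN}$,*

$$|m^\ell(\sigma)-R_au^*|\le\delta\quad\text{and}\quad|m^{\ell'}(\sigma)|\le\delta\ \text{ for all }\ell'\ne\ell.\tag{4}$$

*(b) Barriers.*

$$\Delta_\ell\le C\,N^{1-2/d}\Big(\frac{\log(1/\epsilon)}{\epsilon^2}\Big)^{2/d}.$$

*(c) Motion. Start the heat-bath dynamics of $P_J$ from a law that is at most $\Lambda P_\ell$, for some $\Lambda\ge1$. Its law $\nu_t$ at time $t$ satisfies*

$$\|\nu_t-P_\ell\|_{\rm TV}\le\sqrt\Lambda\,e^{-t/\tau}+\Lambda(1+t)e^{-cN},\qquad \tau=CNe^{\Delta_\ell}.$$

*Except with probability $\Lambda(1+t)e^{-cN}$, every configuration visited up to time $t$ satisfies (4) for some $a$.*

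*(d) Retrieval. For any $a$, let the neurons be active independently with probabilities $\rho(x_i^\ell-a)$. This law is within total variation distance $e^{-cN}$ of a law to which (c) applies with $\Lambda=e^{cN/2}$.*

The overlaps and profiles in these statements refer to the original centers. The load $\alpha_0$ does not depend on $\epsilon$.

In dimension one, a fixed $\epsilon$ gives barriers $O(1/N)$. The choice $\epsilon=N^{-1/5}$ makes the blurring and the barriers vanish together, and $\tau=O(N)$.

In dimension two, a fixed $\epsilon$ gives bounded barriers and again $\tau=O(N)$. The choice $\epsilon=(\log N)^{-1/4}$ gives a vanishing blurring and $\tau=N^{1+o(1)}$.

Thus, for $d\le2$ and fixed $\epsilon$, a clump started from $P_\ell$ conditioned on any fixed ball of positions spreads over the whole map in a time $O(N)$. This is the time scale found in Ref. [7] without crosstalk, and Section VI.C shows that it cannot be improved. Yet the clump stays in its map for an exponentially long time.

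The flattening rests on a general statement. Identify $\mathbb T$ with the vectors of $\mathbb C^d$ whose coordinates have modulus one. A family of maps is then a point of $Y=(\mathbb C^d)^{NL}$. We equip $Y$ with the distance

$$D(y,y')=\max_\ell\frac1N\sum_i|y_i^\ell-y_i'^{\,\ell}|_\infty .$$

An element $b\in\mathbb T^L$ acts on $Y$ by multiplying coordinate $j$ of each $y_i^\ell$ by $e^{\mathrm ib_{\ell,j}}$. On families of maps, this translates map $\ell$ by $b_\ell$.

**Theorem 2.** *There is $c_0=c_0(d)>0$ with the following property. Let $0<\epsilon\le1/e$, and let $\mathcal K\subset\mathbb Z^d\setminus\{0\}$ satisfy*

$$|\mathcal K|+1\le\frac{c_0\,\epsilon^2N}{\log(1/\epsilon)}.$$

*For $\ell\le L$ and $k\in\mathcal K$, let $F_{\ell,k}:Y\to\mathbb C$ be continuous, with*

$$F_{\ell,k}(b\cdot y)=e^{\mathrm ik\cdot b_\ell}F_{\ell,k}(y).\tag{5}$$

*Then, with probability at least $1-Le^{-\epsilon^2N/32}$, a random family of maps $x$ is within distance $\epsilon$ of a common zero of all the $F_{\ell,k}$.*

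Each function may depend on all the maps, and no nondegeneracy is required. Theorem 2 is a relative of Gromov's waist inequality [11] and of its versions for odd maps [12]. The feature we need is that the zero is close to $x$ in *every* map, even though the total number of equations is of order $N^2$.

## IV. RESTORING TRANSLATION INVARIANCE

We prove Theorem 2. Put $Q=|\mathcal K|$, and let $\Omega=\mathbb T^N$ be the group of single maps. We write $\mathbb P$ for the uniform measure on $\Omega$ or on $\Omega^L$.

### A. Existence of a zero

Fix $x\in\Omega^L$. We move the neurons by the phases of polynomials, much as signs of polynomials are used in the ham-sandwich theorem [13].

Let $\mathbb S$ be the unit sphere of $\mathbb C^{Q+1}$. For $\omega\in\mathbb S$, put $p_\omega(t)=\sum_{h=0}^Q\omega_ht^h$. At most $Q$ of the numbers $p_\omega(1),\dots,p_\omega(N)$ vanish. By compactness, there is $s>0$ such that, for every $\omega$, at most $Q$ of them have modulus below $s$. Define

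$$\zeta_i(\omega)=\frac{p_\omega(i)}{\max(s,|p_\omega(i)|)} .$$

This function is continuous, and $\zeta_i(e^{\mathrm it}\omega)=e^{\mathrm it}\zeta_i(\omega)$.

Take one sphere for each map and each direction of space. For $\boldsymbol\omega=(\omega^{\ell,j})\in\mathbb S^{dL}$, define $y(\boldsymbol\omega)\in Y$ by

$$y(\boldsymbol\omega)^\ell_{i,j}=\zeta_i(\omega^{\ell,j})\,e^{\mathrm ix^\ell_{i,j}}.$$

The quotient of $\mathbb S^{dL}$ by the phases is $(\mathbb{CP}^Q)^{dL}$. Its cohomology ring is $\mathbb Z[t_{\ell,j}]/(t_{\ell,j}^{Q+1})$. By (5), the function $F_{\ell,k}(y(\boldsymbol\omega))$ is a section of a complex line bundle over this quotient. With a suitable sign for the generators, the first Chern class of this bundle is $\sum_jk_jt_{\ell,j}$. The Euler class of the direct sum of these bundles is therefore

$$\prod_{\ell=1}^L\prod_{k\in\mathcal K}\Big(\sum_{j=1}^dk_j\,t_{\ell,j}\Big).$$

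This is a nonzero polynomial of degree at most $Q$ in each variable, so it is nonzero in the cohomology ring. A bundle with nonzero Euler class has no nowhere-vanishing section [14]. Hence $y(\boldsymbol\omega)$ is a common zero for some $\boldsymbol\omega$.

### B. Counting the displacements

This zero may be far from $x$. However, up to a small error, it is reached by one of few displacements.

Let $H=\lceil4\pi/\epsilon\rceil$. For each $\omega$, record the signs, in $\{-,0,+\}$, of the $HN$ real linear forms

$$\operatorname{Im}\big(e^{-\mathrm i\pi h/H}p_\omega(i)\big),\qquad0\le h<H,\quad1\le i\le N.$$

An arrangement of $m$ hyperplanes in $\mathbb R^p$, with $m\ge p$, has at most $\sum_{h\le p}2^h\binom mh\le(2em/p)^p$ faces [15]. The number of sign vectors is thus at most $(eHN/(Q+1))^{2Q+2}$. A sign vector determines the phase of each nonzero $p_\omega(i)$ to within $\pi/H$.

Choose a vector of phases for each sign vector, and combine the $d$ directions. This gives a finite set $\Gamma\subset\Omega$, independent of $x$. For every $\boldsymbol\omega$, there is $\theta\in\Gamma^L$ such that

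$$D\big(y(\boldsymbol\omega),\,x+\theta\big)\le\frac\pi H+\frac{2dQ}N\le\frac\epsilon2 .$$

Moreover,

$$\log|\Gamma|\le2d(Q+1)\log\frac{eHN}{Q+1}\le2dc_0\Big(4+\log\frac{14e}{c_0}\Big)\epsilon^2N\le\frac{\epsilon^2N}{32},\tag{6}$$

provided $c_0$ is small. We used $H\le14/\epsilon$ and the fact that $t\log(eH/t)$ increases for $t\le H$.

Let $X_*\subset\Omega^L$ be the compact set of families within distance $\epsilon/2$ of a common zero. We have shown that

$$X_*-\Gamma^L=\Omega^L.\tag{7}$$

### C. Making the displacements small, one map at a time

Let $\mathcal B\subset\Omega$ consist of the displacements that move at most $\epsilon N/4$ neurons. For every compact $U\subset\Omega$,

$$\mathbb P(U)\,\big(1-\mathbb P(U+\mathcal B)\big)\le e^{-\epsilon^2N/16}.$$

To see this, suppose that $U$ is nonempty, and let $\bar d$ be the mean Hamming distance to $U$. McDiarmid's inequality [16] bounds the two factors by $e^{-2\bar d^2/N}$ and $e^{-2(\epsilon N/4-\bar d)_+^2/N}$. Their product is at most $e^{-\epsilon^2N/16}$.

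Since $\mathbb P(U-\Gamma)\le|\Gamma|\,\mathbb P(U)$, inequality (6) now gives

$$\mathbb P(U-\Gamma)-\mathbb P(U+\mathcal B)\le\mathbb P(U-\Gamma)\big(1-\mathbb P(U+\mathcal B)\big)\le e^{-\epsilon^2N/32}.\tag{8}$$

So, in one map, the large displacements $\Gamma$ can be traded for the small displacements $\mathcal B$ at almost no cost in probability.

Displacements of different maps commute, and we can make this trade $L$ times. Define

$$X_\ell=X_*+\mathcal B^{\ell}\times(-\Gamma)^{L-\ell},\qquad0\le\ell\le L.$$

Fix all maps except the $\ell$th. The sections of $X_{\ell-1}$ and $X_\ell$ are then $U-\Gamma$ and $U+\mathcal B$, where $U$ is the section of $X_*+\mathcal B^{\ell-1}\times\{0\}\times(-\Gamma)^{L-\ell}$. By (8) and Fubini's theorem,

$$\mathbb P(X_\ell)\ge\mathbb P(X_{\ell-1})-e^{-\epsilon^2N/32}.$$

By (7), $\mathbb P(X_0)=1$, so $\mathbb P(X_L)\ge1-Le^{-\epsilon^2N/32}$. Each point of $X_L$ is within distance $\epsilon/2$ of $X_*$, and hence within distance $\epsilon$ of a common zero. This proves Theorem 2. ∎

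## V. FREE-ENERGY BARRIERS: MULTIPLE-ENVIRONMENT CASE

Theorem 2 cannot be applied directly to Hebb's rule. The zero that it provides may be very atypical, and small changes in $L$ maps can add up to destroy a clump. We avoid this by averaging over typical maps near the zero. This average is the origin of the blurring.

From now on, $C$ denotes a constant that depends only on $d,K,T,\lambda$ and $u^*$. The other parameters are chosen in the following order: $B,\kappa,\eta$; then $\delta$; then $c$; then $\gamma$; then $\alpha_0$ and $\epsilon_0$; and finally $N_0$.

### A. Stability of the clump

Call a family $x$ *regular* if $\Phi=\Phi(x)$ satisfies the following conditions, for all $\ell$ and $a$. Functions are applied to vectors coordinate by coordinate.

- **(R1)** $\|\Phi\|<B$.
- **(R2)** $|\Phi^{\mathsf T}\psi'(\Phi z^a)-z^a|<\gamma\sqrt N$.
- **(R3)** $\sum_i\psi''(h_i)(\Phi v)_i^2<1-\kappa$, for all unit vectors $v\in S_aE$ and all $h\in\mathbb R^N$ with $|h-\Phi z^a|\le2\eta\sqrt N$.

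The set $\mathcal R$ of regular families is open, since these are strict inequalities over compact sets of parameters. It is also invariant under $\mathbb T^L$. Indeed, with $O_b=\operatorname{diag}(R_{b_1},\dots,R_{b_L})$,

$$\Phi(b\cdot x)=\Phi(x)O_b^{\mathsf T},\qquad O_b^{\mathsf T}z^a=z^{a-b_\ell},\qquad O_b^{\mathsf T}S_aE=S_{a-b_\ell}E.\tag{9}$$

**Lemma 1.** *There are $B\ge2$ and $\kappa,\eta\in(0,1)$ with the following property. For every $\gamma\in(0,1)$, there are $\alpha_0,c'>0$ such that $\mathbb P(\mathcal R)\ge1-e^{-c'N}$ when $L\le\alpha_0N$ and $N$ is large.*

The proof is in Appendix A. It adapts the local convexity argument known for the Hopfield model [17,18]. We take $\delta\le\min(\eta/B,\,|u^*|/3)$.

**Lemma 2.** *Let $q$ be a probability measure on regular families $x'$ with $D(x',x)\le\epsilon\le\epsilon_0$. Its marginals $q_i^\ell$ form a blurring of $x$ of size at most $\epsilon$. If $\epsilon_0$ is small, the matrix $\Psi=\int\Phi(x')\,q(dx')$ of this blurring satisfies, for all $\ell$ and $a$:*

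- **(S1)** $\|\Psi\|\le B$ *and* $\|\Psi_\ell-\Phi_\ell(x)\|_F\le C\sqrt\epsilon\le\gamma$.
- **(S2)** $|\nabla V(z^a)|\le2\gamma\sqrt N$.
- **(S3)** $v\cdot\nabla^2V(z)\,v\ge\kappa|v|^2$ *whenever* $v\in S_aE$ *and* $|z-z^a|\le\delta\sqrt N$.

*Proof.* The function $\phi$ is bounded and Lipschitz, so $\|\Phi_\ell(x')-\Phi_\ell(x)\|_F^2\le C\epsilon$. Averaging gives (S1). Since $z^a$ is supported in block $\ell$, we also have

$$|\Psi z^a-\Phi(x')z^a|\le C\sqrt{\epsilon N}.$$

Together with (R1) and (R2), this gives $|\Phi(x')^{\mathsf T}\psi'(\Psi z^a)-z^a|\le2\gamma\sqrt N$ for small $\epsilon_0$. Averaging over $x'$ proves (S2).

If $|z-z^a|\le\delta\sqrt N$, then $h=\Psi z$ is within $2\eta\sqrt N$ of $\Phi(x')z^a$. Thus (R3) holds for every $\Phi(x')$ with this same $h$. For fixed $h$, its left side is convex in the matrix. Jensen's inequality gives (S3). ∎

### B. Curvature of the landscape

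Suppose that $\Psi$ satisfies (S1)–(S3). Let $\mu_a$ be the probability measure in $v$ obtained by normalizing the integrand of (2).

By (S3), $W(a,\cdot)$ is $\kappa$-strongly convex on a ball. The Brascamp–Lieb inequality [19] then gives a Poincaré constant $1/\kappa$ for the weight $e^{-W}$. The Jacobian costs at most a factor two, so

$$\operatorname{Var}_{\mu_a}G\le\frac2\kappa\,\mu_a\big(|\nabla_vG|^2\big).\tag{10}$$

On the tube, $|z|\le C\sqrt N$, $|\nabla V|\le C\sqrt N$ and $\|\nabla^2V\|\le C$. The first two derivatives of $S_a$ are bounded. The chain rule gives $\|\nabla_a^2W\|\le CN$ and $\|\nabla_v\nabla_aW\|\le C\sqrt N$. By (10), each component of $\nabla_aW$ therefore satisfies

$$\operatorname{Var}_{\mu_a}(\partial_{a_j}W)\le CN.\tag{11}$$

Differentiating (2) twice, we obtain

$$\nabla^2A_\ell=-\mu_a(\nabla_a^2W)+\operatorname{Cov}_{\mu_a}(\nabla_aW),\qquad\text{so}\qquad\|\nabla^2A_\ell\|\le CN.\tag{12}$$

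Now suppose that the Fourier coefficients of $A_\ell$ vanish for $0<|k|_\infty\le M$. Let $\mathcal J$ be a product of Jackson kernels [20]. It is an even, nonnegative trigonometric polynomial with frequencies $|k|_\infty\le M$, integral one and second moment at most $C/M^2$. The convolution $A_\ell*\mathcal J$ is constant. By (12) and the evenness of $\mathcal J$, it differs from $A_\ell$ by at most $CN/M^2$. Hence

$$\Delta_\ell\le CN/M^2.\tag{13}$$

### C. Choice of the blurring

For $y\in Y$, put

$$\Theta(y,x')=\mathbf 1_{\mathcal R}(x')\,\big(\tfrac23\epsilon-D(y,x')\big)_+,\qquad\bar\Theta(y)=\int\Theta(y,x')\,\mathbb P(dx').$$

The function $\bar\Theta$ is continuous and invariant under $\mathbb T^L$. Where $\bar\Theta(y)>0$, define

$$q_y(dx')=\frac{\Theta(y,x')\,\mathbb P(dx')}{\bar\Theta(y)},\qquad\Psi(y)=\int\Phi(x')\,q_y(dx').$$

The matrix $\Psi(y)$ is continuous in $y$ and has norm at most $B$. It obeys $\Psi(b\cdot y)=\Psi(y)O_b^{\mathsf T}$.

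Let $A_\ell(a;y)$ be the landscape (2) built from $\Psi(y)$. Rotations of the blocks other than $\ell$ preserve the domain and the measure in (2). By (9), it follows that

$$A_\ell(a;b\cdot y)=A_\ell(a-b_\ell;y).$$

Define

$$F_{\ell,k}(y)=\bar\Theta(y)\int A_\ell(a;y)\,e^{\mathrm ik\cdot a}\,da,$$

with $F_{\ell,k}(y)=0$ where $\bar\Theta(y)=0$. For fixed $N$, the landscapes are uniformly bounded in $y$. These functions are therefore continuous on all of $Y$, and they satisfy (5).

We apply Theorem 2 with $\epsilon/3$ in place of $\epsilon$. We take $\mathcal K=\{k:0<|k|_\infty\le M\}$, with $M$ as large as the theorem allows. Since $\epsilon\ge N^{-1/4}$, for large $N$ we have

$$M\ge C^{-1}\Big(\frac{\epsilon^2N}{\log(1/\epsilon)}\Big)^{1/d}.$$

Outside an event of probability $Le^{-\epsilon^2N/288}+e^{-c'N}$, the family $x$ is regular and lies within distance $\epsilon/3$ of a common zero $y$. For small $\epsilon_0$ and large $N$, this probability is at most $e^{-\epsilon^2N/300}$.

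Because $\mathcal R$ is open and contains $x$, we have $\bar\Theta(y)>0$. The Fourier coefficients of every $A_\ell(\cdot\,;y)$ thus vanish on $\mathcal K$. The measure $q_y$ is carried by regular families within distance $\epsilon$ of $x$, so Lemma 2 applies. We choose the blurring given by its marginals. Inequality (13) proves Theorem 1(b).

Finally, (R1) and (S1) give

$$\beta\|J-J^{\rm Hebb}\|_F\le2B\|\Psi-\Phi\|_F\le C\sqrt{\epsilon L}.$$

The matrix $J^{\rm Hebb}$ has trace $LK(0)$ and rank at most $rL$. Hence $\|J^{\rm Hebb}\|_F\ge K(0)\sqrt{L/r}$, and (3) follows.

## VI. MOTION OF THE CLUMP

This section uses only (S1)–(S3). The constant $c>0$ depends on $\delta$ and may be decreased finitely many times. Each estimate holds for all sufficiently small $\gamma$ and $\alpha_0$, so $c$ does not depend on them.

### A. Localization of the activity

Put $\delta_1=\delta/B^2$. If $|v|\ge\delta_1\sqrt N$ and $\gamma\le\kappa\delta_1/8$, then (S2) and (S3) give

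$$W(a,v)-W(a,v/2)\ge-\gamma\sqrt N\,|v|+\tfrac38\kappa|v|^2\ge\tfrac14\kappa\delta_1^2N .$$

The change of variables $v\mapsto v/2$ yields

$$\mu_a\big(|v|>\delta_1\sqrt N\big)\le2^{n+1}e^{-\kappa\delta_1^2N/4}\le e^{-cN},\tag{14}$$

since $n\le r\alpha_0N$.

Let $z=z^a+S_av$ with $|v|\le\delta_1\sqrt N$. By (S1),

$$|\Psi z-\Phi z^a|\le(B\delta_1+\gamma|u^*|)\sqrt N .$$

The coordinates of $\psi'(\Phi z^a)$ are $\rho(x_i^\ell-a)$, and $\psi'$ is $\frac14$-Lipschitz. Together with (14), this proves the first inequality of Theorem 1(a).

Under $\nu_z$, the mean of $\Psi^{\mathsf T}\sigma$ is $\Psi^{\mathsf T}\psi'(\Psi z)$. By (S1) and (S2), it is within $(2\gamma+\delta/4)\sqrt N$ of $z^a$. For any product law, Hoeffding's inequality and a $\frac12$-net of the unit sphere of $\mathbb R^n$ give

$$\operatorname{Prob}\Big(\big|\Psi^{\mathsf T}(\sigma-\mathbb E\sigma)\big|>\tfrac18\delta\sqrt N\Big)\le5^n\,e^{-\delta^2N/(128B^2)}.\tag{15}$$

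Consequently, with $P_{\ell,a}$-probability at least $1-e^{-cN}$,

$$|\Psi^{\mathsf T}\sigma-z^a|\le\tfrac12\delta\sqrt N.\tag{16}$$

For every $\ell'$, we have $m^{\ell'}(\sigma)=\Phi_{\ell'}^{\mathsf T}\sigma/\sqrt N$. Thus (16) and (S1) imply (4), which completes the proof of (a).

Let $\mathcal C$ be the set of configurations that satisfy (16) for some $a$. We have shown that $P_\ell(\mathcal C)\ge1-e^{-cN}$.

### B. Relaxation within one map

We first prove a Poincaré inequality for $z$, using a two-scale decomposition as in Ref. [21]. Let $\mu$ be the law of $z$ given $z\in\mathcal T$. Regard a smooth function $G$ on the tube as a function of $(a,v)$. Then

$$|\nabla_vG|\le|\nabla_zG|,\qquad|\nabla_aG|\le C\sqrt N\,|\nabla_zG|.$$

Its conditional mean $\bar G(a)=\mu_a(G)$ satisfies

$$\nabla_a\bar G=\mu_a(\nabla_aG)-\operatorname{Cov}_{\mu_a}(G,\nabla_aW).$$

By (10), (11) and the Cauchy–Schwarz inequality, $|\nabla_a\bar G|^2\le CN\mu_a(|\nabla_zG|^2)$.

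The uniform measure on $\mathbb T$ has Poincaré constant one. The law of the position therefore has Poincaré constant at most $e^{\Delta_\ell}$. Adding the variance of $\bar G$ to the mean conditional variance, which is bounded by (10), we find

$$\operatorname{Var}_\mu G\le CNe^{\Delta_\ell}\,\mu\big(|\nabla_zG|^2\big).\tag{17}$$

We now pass from $z$ to the neurons, by the method of Refs. [22–24]. The heat-bath dynamics of a law $\nu$ has Dirichlet form

$$\mathcal E_\nu(g)=\sum_{\{\sigma,\sigma'\}}\frac{\nu(\sigma)\nu(\sigma')}{\nu(\sigma)+\nu(\sigma')}\,\big(g(\sigma)-g(\sigma')\big)^2,$$

where the sum is over pairs that differ at one neuron. This form is concave in $\nu$. For a product law, it is at least $\operatorname{Var}_\nu g$, by the Efron–Stein inequality.

Put $G(z)=\nu_z(g)$. Then $\nabla G=\Psi^{\mathsf T}\operatorname{Cov}_{\nu_z}(\sigma,g)$, so $|\nabla G|^2\le\frac14B^2\operatorname{Var}_{\nu_z}g$. Since $P_\ell=\int\nu_z\,\mu(dz)$, inequality (17) gives

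$$\operatorname{Var}_{P_\ell}g=\mu(\operatorname{Var}_{\nu_z}g)+\operatorname{Var}_\mu G\le\tau\,\mu\big(\mathcal E_{\nu_z}(g)\big)\le\tau\,\mathcal E_{P_\ell}(g),$$

with $\tau=CNe^{\Delta_\ell}$.

Call the heat-bath dynamics of $P_\ell$ the *confined* dynamics. We have proved that its spectral gap is at least $1/\tau$. Started from a law at most $\Lambda P_\ell$, it is within total variation distance $\sqrt\Lambda\,e^{-t/\tau}$ of $P_\ell$ at time $t$.

### C. Absence of transitions to other environments

It remains to compare the confined dynamics with the true one. By definition,

$$P_\ell(\sigma)\propto P_J(\sigma)\,w(\sigma),\qquad w(\sigma)=\operatorname{Prob}(\Psi^{\mathsf T}\sigma+\xi\in\mathcal T).$$

Flipping one neuron moves $\Psi^{\mathsf T}\sigma$ by at most $B$. Hence, on $\mathcal C$ and at all neighbors of $\mathcal C$,

$$w\ge1-\operatorname{Prob}\big(|\xi|>\tfrac14\delta\sqrt N\big)\ge1-e^{-cN}.$$

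The update probabilities of the two dynamics therefore differ by at most $e^{-cN}$ at every configuration of $\mathcal C$.

Run both dynamics from the same configuration with the same clocks, and couple each update optimally. The expected number of updates by time $t$ is $Nt$. After any fixed number of updates, the law of the confined chain is still at most $\Lambda P_\ell$. So the probability that, by time $t$, the confined chain has been outside $\mathcal C$ or the two chains have separated is at most

$$\Lambda(1+Nt)e^{-cN}+Nt\,e^{-cN}.$$

After decreasing $c$, this is at most $\Lambda(1+t)e^{-cN}$. Combined with Section VI.B, it proves Theorem 1(c).

The same coupling shows that the time scale $N$ is optimal. One flip changes $m^\ell$ by at most $C/N$, so each of its components has Dirichlet form at most $C/N$. For the stationary confined chain, $\mathbb E(g(\sigma_t)-g(\sigma_0))^2\le2t\,\mathcal E_{P_\ell}(g)$. The true dynamics started from $P_\ell$ thus obeys

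$$\mathbb E\,|m^\ell(\sigma_t)-m^\ell(\sigma_0)|^2\le\frac{Ct}N+C(1+t)e^{-cN}.$$

### D. Retrieval

Let $\nu^a$ be the product law in Theorem 1(d). Its fields $\Phi z^a$ differ from those of $\nu_{z^a}$ by at most $C\gamma\sqrt N$ in Euclidean norm. The sum of the absolute differences is then at most $C\gamma N$, so $\nu^a\le e^{C\gamma N}\nu_{z^a}$. By (S2) and (15), we also have $\nu^a(\mathcal C)\ge1-e^{-cN}$.

Put $Z=(2\pi)^{-n/2}\int_{\mathcal T}e^{-V}$. Using $\frac12|\Psi^{\mathsf T}\sigma|^2\ge\sigma\cdot\Psi z^a-\frac12|z^a|^2$, we get

$$P_\ell(\sigma)=\frac{w(\sigma)}Z\,e^{\frac12|\Psi^{\mathsf T}\sigma|^2+\lambda\sum_i\sigma_i}\ge\frac{w(\sigma)}Z\,e^{-V(z^a)}\,\nu_{z^a}(\sigma).$$

Integrate (S2) along the orbit, and then use (S2) and (S3) across the tube. For all $a'$ and all $v$ in the ball, this gives

$$W(a',v)\ge V(z^a)-C\gamma N+\tfrac12\kappa|v|^2 .$$

Hence $Z\le CN^{d/2}\kappa^{-n/2}e^{C\gamma N-V(z^a)}$. Since $w\ge\frac12$ on $\mathcal C$, we conclude that

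$$\nu^a(\,\cdot\mid\mathcal C)\le CN^{d/2}\kappa^{-n/2}e^{C\gamma N}P_\ell .$$

We now take $\gamma$ and $\alpha_0$ small enough that the prefactor is at most $e^{cN/2}$. This proves (d) and completes the proof of Theorem 1. ∎

## VII. CONCLUSION

### A. Summary of results

Under (A1) and (A2), a network with symmetric pairwise couplings can store a number of random one- or two-dimensional maps proportional to its size, without pinning in any of them. Its couplings are Hebbian, for place fields arbitrarily close on average to the prescribed ones. The time needed to explore a map is of order $N$, and the time needed to leave it is exponential in $N$. In this model, mobility and stability need not compete.

The role of the dimension has a simple explanation. The landscape has curvature $O(N)$, so bounded barriers follow once $O(N^{d/2})$ Fourier modes vanish. The $N$ place fields of a map let us cancel a number of modes proportional to $N$. This is more than enough for $d=1$ and just enough for $d=2$. For $d=3$ and fixed $\epsilon$, the argument leaves barriers $O(N^{1/3})$.

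### B. Biological relevance

The result indicates that random remapping and a large memory load do not by themselves imply a rough attractor. Two networks whose place fields are nearly indistinguishable may differ greatly in mobility. This supports the proposal of Ref. [10] that fine synaptic adjustments can maintain many continuous attractors.

Our theorem does not say how such adjustments could be learned, or how precisely they must be maintained. It is also asymptotic. We have not optimized $\alpha_0$, and in dimension two the bound on $\tau/N$ grows very quickly as $\epsilon$ decreases.

### C. Possible extensions

Theorem 2 uses no property of the kernel or of the neurons. Our stability and relaxation estimates, however, rely on a positive-definite kernel of finite rank and on a fixed threshold. Extending them to the box kernel and fixed activity of Ref. [7] remains open.

We have determined the order of the relaxation time, but have not proved convergence of the position to a Brownian motion. Bounded barriers for $d\ge3$ would need regularity estimates beyond (12). The most interesting open question is whether a local plasticity rule can find the flat couplings whose existence is proved here.

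## APPENDIX A: TYPICAL MAPS ARE REGULAR

We prove Lemma 1. For a unit vector $v\in\mathbb R^n$, the variables

$$\sqrt N(\Phi v)_i=\sum_{\ell'}v_{\ell'}\cdot\phi(x_i^{\ell'})$$

are independent over $i$. Each is a sum of independent centered terms bounded by $C|v_{\ell'}|$. They are therefore sub-Gaussian, uniformly in $L$.

Let each $g_i\in[0,1]$ be a fixed function of $x_i^\ell$, and put $\mathsf D=\operatorname{diag}(g_i)$. We apply Bernstein's inequality on a $\frac14$-net of the unit sphere, which has at most $9^n$ points [25]. For $0<s\le1$, this gives

$$\|\Phi^{\mathsf T}\mathsf D\Phi-\mathbb E\,\Phi^{\mathsf T}\mathsf D\Phi\|\le s,\qquad|\Phi^{\mathsf T}g-\mathbb E\,\Phi^{\mathsf T}g|\le s\sqrt N,\tag{18}$$

except with probability $4\cdot9^ne^{-c_1s^2N}$. Here $c_1>0$ depends only on the model. We use (18) four times.

*The norm.* Take $g_i=1$ and $s=1$. Then $\|\Phi\|^2\le\bar K+1$, so (R1) holds with $B=\bar K+2$.

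*The gradient.* Put $h^a=\Phi z^a$, so that $h_i^a=u^*\cdot\phi(x_i^\ell-a)$. Take $g_i=\psi'(h_i^a)$. Since $u^*=\int\rho\,\phi$ and $\int\phi=0$, we have $\mathbb E\,\Phi^{\mathsf T}g=z^a$. On (R1), the vector $(\Phi^{\mathsf T}g-z^a)/\sqrt N$ is Lipschitz in $a$, uniformly in $N$. So (18) with $s=\gamma/2$, on a grid of positions whose size does not depend on $N$, gives (R2).

*The Hessian on the orbit.* Take $g_i=\psi''(h_i^a)$. The matrix $\mathbb E\,\Phi^{\mathsf T}\mathsf D\Phi$ is block diagonal. Block $\ell$ equals $I-\nabla^2\mathcal F(R_au^*)$. Every other block equals $\int\rho(1-\rho)\int\phi\phi^{\mathsf T}$. By (A1) and (A2), there is $\kappa\in(0,\frac15)$ such that its quadratic form is at most $1-5\kappa$ on unit vectors of $S_aE$. Using (18) with $s=\kappa/2$ and a grid of positions, we obtain, for all $a$ and all such $v$,

$$\sum_i\psi''(h_i^a)(\Phi v)_i^2\le1-4\kappa .$$

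*Small sets of neurons.* Take for $g$ the indicator of a set $I$ with $|I|\le4\eta N$, and take $s=\kappa$. For small $\eta$, there are at most $e^{c_1\kappa^2N/2}$ such sets. A union bound gives, for all of them and all unit $v$,

$$\sum_{i\in I}(\Phi v)_i^2\le4\eta\bar K+\kappa .$$

Now let $|h-h^a|\le2\eta\sqrt N$. The set $I=\{i:|h_i-h_i^a|>\sqrt\eta\}$ has at most $4\eta N$ elements. For unit $v\in S_aE$, it follows that

$$\sum_i\psi''(h_i)(\Phi v)_i^2\le1-4\kappa+\sqrt\eta\,B^2+4\eta\bar K+\kappa .$$

This is less than $1-\kappa$ for small $\eta$, which proves (R3).

The constants $B,\kappa,\eta$ do not depend on $\gamma$. Once $\alpha_0$ is small, the factor $9^n$ and the union bound over $\ell$ leave the total failure probability exponentially small. ∎

## APPENDIX B: TWO KERNELS SATISFYING THE ASSUMPTIONS

Write $\chi=\rho(1-\rho)$.

*Dimension one.* Take $K(x)=2\cos x$, $\lambda=0$ and $u^*\cdot\phi(x)=s\cos x$ with $s>0$. After an integration by parts, the critical-point equation reads

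$$2\beta\int\chi\sin^2x=1 .$$

It has a solution for every $T<1/4$, and the orbit is injective. The Hessian condition in (A1) is $2\beta\int\chi\cos^2x<1$, and (A2) is $\beta\int\chi<1$. Both are equivalent to $\int\chi\cos^2x<\int\chi\sin^2x$. This inequality holds because $\chi$ is a strictly decreasing function of $\cos^2x$.

*Dimension two.* Write $c_j=\cos x_j$. Take $K=2c_1+2c_2$, $u^*\cdot\phi=s(c_1+c_2)$ and $\lambda=-s$. The orbit is injective, and the critical-point equation is $2\beta\int\chi\sin^2x_1=1$. It defines $\beta$ as a continuous function of $s$, which tends to infinity with $s$.

Let $\mathbb E_\chi$ denote the average with weight proportional to $\chi$. The two normal eigenvalues of the Hessian are

$$1-\frac{\mathbb E_\chi(c_1\pm c_2)^2}{2\,(1-\mathbb E_\chi c_1^2)},$$

and (A2) reads $\mathbb E_\chi c_1^2<\frac12$.

As $s\to\infty$, the weight converges to a law with a positive density on the smooth curve $c_1+c_2=1$. This law is symmetric in the two coordinates. On the curve, $0\le c_j\le1$. In the limit, therefore, $\mathbb E_\chi c_1^2<\mathbb E_\chi c_1=\frac12$ and $(c_1\pm c_2)^2\le1$. Both conditions hold strictly in the limit, and hence for all large $s$. This covers every sufficiently low temperature, with a suitable threshold.

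## APPENDIX C: PERMUTATIONS OF A REGULAR GRID

Suppose, as in Ref. [7], that each map is an independent uniform assignment of the neurons to a regular grid of $N$ points. For fixed small $\epsilon$, statements (a)–(d) of Theorem 1 remain true with probability tending to one.

To see this, draw independent uniform centers $\tilde x_i^\ell$. In each map, match them to the grid so as to minimize the mean displacement, breaking ties uniformly. By exchangeability, the resulting assignments $x^\ell$ are independent and uniform.

The expected cost of a matching tends to zero, because both empirical measures converge to the uniform measure. Moving one center changes the cost by at most $2/N$. By McDiarmid's inequality, $D(x,\tilde x)\le\epsilon/2$ with probability tending to one.

Apply Section V.C to $\tilde x$, with $\epsilon/2$ in place of $\epsilon$. It gives a probability measure on regular families within distance $\epsilon$ of $x$, whose landscapes satisfy (b) with a larger constant. Lemma 2 does not require $x$ itself to be regular, so (S1)–(S3) hold. Section VI then applies unchanged.
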